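# WHEN DO FEATURES HELP TO ESTIMATE LABEL SHIFT OF POSITIVE UNLABELED DATA UNDER SELECTION BIAS?

Claude

*Autonomous unpublished manuscript*

We consider positive unlabeled (PU) samples collected in several periods between which only the class prior changes. Positives are labeled according to an unknown, feature-dependent propensity score. The direct estimator of a shifted prior compares fractions of labeled observations and discards the features, and we ask what is lost in this way. For two samples the estimator turns out to be efficient. For three or more, it is efficient for essentially one function of the priors only, the ratio of their arithmetic and geometric means. We derive the efficiency bound and estimators approaching it. We then determine, up to a constant factor, the minimax risk of estimating an arbitrary sequence of priors. Given enough unlabeled observations, the whole sequence requires the same order of labels as a single prior. If each prior has to be reported at the end of its own period, the corresponding term of the risk grows by exactly a logarithmic factor.

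**Keywords:** positive unlabeled learning, label shift, selection bias, quantification, efficiency bound, minimax risk.

## 1. Label-shift PU model with several periods: An introduction

The prevalence of a disease is usually monitored over many periods. In each of them only some cases are reported, typically those with pronounced symptoms. The number of reports is easy to interpret but noisy. Data on symptoms in the whole population are abundant, but they cannot be calibrated on the reported cases, which are not representative. In this paper we determine how much this second source of information is worth.

We use the model of Mielniczuk and Wawrzeńczyk (2025), allowing more than one target sample. Let $X\in\mathbb R^p$ be the features, $Y\in\{-1,1\}$ the unobserved class and $S\in\{0,1\}$ the labeling indicator. In period $t=0,1,\dots,T$ the positive class has prior $\pi_t$. Negatives are never labeled. The class densities $f_+,f_-$ (with respect to some dominating measure) and the propensity score $e(x)=P(S=1|Y=1,X=x)$ are unknown and common to all periods. The source prior $\pi_0=\pi\in(0,1)$ is known. We observe independent iid samples of $(X,S)$ of sizes $n_0,\dots,n_T$.

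Let $c=\int ef_+>0$ be the label frequency. An observation from period $t$ is labeled with probability $\gamma_t=c\pi_t$. With $\widehat\gamma_t$ denoting the observed fraction, this leads to the *direct estimator*

$$\widehat\pi_t^{\rm dir}=\pi\,\widehat\gamma_t/\widehat\gamma_0 .$$

Mielniczuk and Wawrzeńczyk (2025) introduced it for $T=1$, bounded its error and used it in the threshold of their Bayes rule. In their experiments it deteriorates for small $c$, where the feature-based EM estimator of Saerens *et al.* (2002) is more accurate on average. EM needs an estimate of the posterior, however, and the source sample does not identify the posterior under selection bias. Can the features improve the direct estimator when no model is assumed for $e$ or $f_\pm$?

To our knowledge this question has not been studied. Rate-optimal and efficient estimators of a shifted prior are known for a fully labeled source (Vaz *et al.*, 2019; Chow, 2022). Methods for tracking priors in unlabeled streams also rely on such a source (Bai *et al.*, 2022; Baby *et al.*, 2023). The PU estimators of Nakajima and Sugiyama (2023) and Mielniczuk *et al.* (2025) need an unbiased sample from $f_+$. Shanmugam and Pierson (2021) estimate ratios of priors assuming covariate shift and a constant propensity within groups.

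Three earlier ideas are close to ours. The set $\{S=1\}$ is a known anchor set, as in mixture proportion estimation (Scott, 2015). Populations with different prevalences were used by Hui and Walter (1980) to calibrate conditionally independent tests, whereas our $X$ and $S$ are dependent given $Y$. Regressing reported cases on an auxiliary signal is established practice in surveillance (Ginsberg *et al.*, 2009). For discrete $X$ our model is also a two-topic model. Guarantees for topic proportions (e.g., Klopp *et al.*, 2023) depend on the conditioning of the matrix of proportions, which in our finite-sample results may be singular.

Our contributions are as follows: (i) we find the efficiency bound for the priors and characterize the functions of priors for which the direct estimator attains it; (ii) we find the minimax risk over all sequences of priors in terms of the sample sizes, $T$, $c$, $p$ and the separation of the classes; (iii) we do the same for estimation in real time.

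## 2. Main theoretical results

Section 2.1 describes the observable structure of the model. Section 2.2 treats efficiency for fixed $T$. Sections 2.3 and 2.4 give matching finite-sample bounds.

### 2.1. General results

In this subsection and the next, $0<\pi_t<1$ for all $t$. Let $o_t=\gamma_t/(1-\gamma_t)$ be the odds of being labeled and $o=(o_0,\dots,o_T)$. The first part of the next lemma restates, in these coordinates, the fact that label shift passes to the unlabeled populations (Mielniczuk and Wawrzeńczyk, 2025, Lemma 1).

**Lemma 1.**

*(i) In period $t$, the density of $X$ given $S=1$ is $\ell=ef_+/c$, and its density given $S=0$ is*

$$f_-+o_th,\qquad h=\{(1-e)f_+-(1-c)f_-\}/c. \tag{1}$$

*(ii) Conversely, take positive numbers $\gamma_t$, densities $\ell,f_-$ and a function $h$ with $\int h=0$. Put $c=\gamma_0/\pi$. If $\max_t\gamma_t<c<1$ and $(1-c)f_-+ch\ge0$, then the laws described in (i) belong to the model.*

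*Proof.*

(i) The joint density on $\{S=1\}$ is $\pi_tef_+=\gamma_t\ell$. On $\{S=0\}$ it is
$$\pi_t(1-e)f_++(1-\pi_t)f_-=(1-\gamma_t)f_-+\gamma_th .$$

(ii) Take $\pi_t=\gamma_t/c$, $f_+=c\ell+(1-c)f_-+ch$ and $e=c\ell/f_+$. ∎

Thus the unlabeled densities lie on a straight line parametrized by $o_t$. This imposes no equality constraint on two periods, but it does on three.

Let $N=\sum_tn_t\to\infty$ with $n_t/N\to\rho_t>0$. Until the end of Section 2.2 we assume the following.

**(A)** The priors are not all equal. The source posterior $\eta(X)=P(Y=1|S=0,X)$ is nonconstant and bounded away from 0 and 1 on the unlabeled population.

Let $\mathbb E_-$ denote expectation under $f_-$, and put
$$L=\frac{(1-e)f_+}{f_-}=\frac{1-\pi}{\pi}\,\frac{\eta}{1-\eta},\qquad H=\frac h{f_-}=\frac{L-1+c}{c}.$$
By (A), $H$ is bounded, centered under $f_-$ and nonzero. Both $L$ and $1+o_tH=(\pi_tL+1-\pi_t)/(1-\gamma_t)$ are bounded away from zero and infinity. Define matrices $J$ and $K$ of order $T+1$ by

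$$J={\rm diag}\Big(\frac{\rho_t}{o_t(1+o_t)^2}\Big),\qquad
w^\top Kw=\inf_{a,b}\sum_{t=0}^T\rho_t(1-\gamma_t)\,\mathbb E_-\frac{(w_tH+a+o_tb)^2}{1+o_tH}, \tag{2}$$

where $a,b$ range over centered functions in $L^2(f_-)$. The infimum is a squared distance to a linear subspace, so it is a quadratic form in $w$. We will see that $J$ is the information on $o$ in the labels and $K$ is the information in the features.

For a finite measurable partition $\mathcal A$ of $\mathbb R^p$, let $K_{\mathcal A}$ be given by (2) with $H$ replaced by $H_{\mathcal A}=\mathbb E_-(H|\mathcal A)$. We call $\mathcal A$ *informative* if $H_{\mathcal A}\ne0$. This means that some cell has different probabilities for negatives and for unlabeled positives.

**Lemma 2.**

*(i) The kernel of $K$, and of $K_{\mathcal A}$ for every informative $\mathcal A$, is ${\rm span}(\mathbf 1,o)$.*

*(ii) If nested partitions $\mathcal A_j$ generate the Borel sets, then $K_{\mathcal A_j}\to K$.*

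*Proof.*

(i) For $w=\alpha\mathbf 1+\beta o$, the choice $a=-\alpha H$, $b=-\beta H$ gives zero in (2). Conversely, let $\varepsilon>0$ be a lower bound of the weights $\rho_t(1-\gamma_t)/(1+o_tH)$. Minimizing separately at each $x$ gives

$$w^\top Kw\ge\varepsilon\,\mathbb E_-(H^2)\;{\rm dist}^2\big(w,{\rm span}(\mathbf 1,o)\big). \tag{3}$$

The same argument applies to $H_{\mathcal A}$.

(ii) By martingale convergence, $H_j=H_{\mathcal A_j}\to H$ boundedly and almost surely. Fixing $a,b$ and using dominated convergence, we get $\limsup w^\top K_{\mathcal A_j}w\le w^\top Kw$.

Now let $a_j,b_j$ attain the $j$-th infimum up to $1/j$. Then $a_j+o_tb_j$ is bounded in $L^2(f_-)$ for each $t$. Since two of the $o_t$ differ, $a_j$ and $b_j$ are bounded too. Any subsequence thus has a further one along which they converge weakly to centered functions $a,b$. Along it, $(w_tH_j+a_j+o_tb_j)(1+o_tH_j)^{-1/2}$ converges weakly to the same expression without the index $j$. Weak lower semicontinuity of the norm gives $\liminf w^\top K_{\mathcal A_j}w\ge w^\top Kw$. ∎

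### 2.2. Efficiency of the direct estimator

We estimate a continuously differentiable function $\psi(\pi_1,\dots,\pi_T)$. Through $\pi_t=\pi\gamma_t/\gamma_0$ it is a function of $o$, whose gradient we denote by $d$. Asymptotic variances refer to $\sqrt N(\widehat\psi-\psi)$. By the delta method, the direct plug-in estimator has asymptotic variance
$$V_{\rm dir}=d^\top J^{-1}d .$$
As usual, an estimator is *regular* if its limit law is unaffected by perturbations of order $N^{-1/2}$ along smooth submodels.

Given a partition $\mathcal A=\{A_i\}$, count in each period the labeled observations and the unlabeled observations in each cell. Drop the cells that are empty in all periods. By (1), the counts are multinomial with probabilities

$$\frac{o_t}{1+o_t}\quad\text{and}\quad\frac{F_i+o_th_i}{1+o_t},\qquad \sum_iF_i=1,\quad\sum_ih_i=0. \tag{4}$$

Let $\widehat\psi_{\mathcal A}$ be the maximum likelihood estimator of $\psi$ in model (4), with parameters $o$, $(F_i)$ and $(h_i)$. Finally, let $\bar\pi=\sum_{t=0}^T\rho_t\pi_t$ and let

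$$G(\pi_1,\dots,\pi_T)=\log\bar\pi-\sum_{t=0}^T\rho_t\log\pi_t$$

be the logarithm of the ratio of the arithmetic and geometric means of the priors.

**Theorem 1.** *Assume (A).*

*(i) Every regular estimator of $\psi$ has asymptotic variance at least $V=d^\top(J+K)^{-1}d$.*

*(ii) For informative $\mathcal A$, the estimator $\widehat\psi_{\mathcal A}$ is regular and asymptotically normal with mean zero and variance $V_{\mathcal A}=d^\top(J+K_{\mathcal A})^{-1}d$. For partitions as in Lemma 2 (ii), $V_{\mathcal A_j}\to V$.*

*(iii) If $\nabla\psi$ is a multiple of $\nabla G$ at the true priors, then $V=V_{\rm dir}$. Otherwise $V\le V_{\mathcal A}<V_{\rm dir}$ for every informative $\mathcal A$.*

*Proof.*

(i) Let $U$ be a finite-dimensional space of bounded centered functions. For small $w\in\mathbb R^{T+1}$ and small $a,b\in U$, keep $\ell$ and replace $(o,f_-,h)$ by
$$\big(o+w,\ (1+a)f_-,\ (H+b)f_-\big).$$
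Since $1-c+cH=L$ is bounded away from zero, Lemma 1 (ii) shows that this is a submodel. Its likelihood ratios are smooth with bounded derivatives, so it is locally asymptotically normal. The score in period $t$ in the direction $(w,a,b)$ is

$$w_t\,\frac{S-\gamma_t}{o_t}+(1-S)\,\frac{w_tH+a+o_tb}{1+o_tH}.$$

The second term is centered given $S$, so the two terms are uncorrelated. Their variances, summed with weights $\rho_t$, equal $w^\top Jw$ and the sum in (2), respectively. The information matrix is nonsingular because two of the $o_t$ differ. The efficient information on $o$ is $J+K^U$, where $K^U$ is defined by (2) with $a,b$ restricted to $U$.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) gives the lower bound $d^\top(J+K^U)^{-1}d$ for regular estimators. Bounded functions are dense in $L^2(f_-)$, so $K^U$ can be made arbitrarily close to $K$.

(ii) With probability tending to one, the retained cells are exactly those of positive probability. The parametrization (4) is smooth. It has a smooth inverse near the true point: the label probabilities determine $o$, and two periods with different $o_t$ then determine $F_i$ and $h_i$. Standard likelihood theory for multinomial counts (Birch, 1964) shows that the estimator is asymptotically linear, regular and efficient in model (4). Every submodel of the full model induces a submodel of (4), so it is regular in the full model as well.

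The calculation in (i) applies to (4) with $H_{\mathcal A}$ in place of $H$ and with $a,b$ constant on cells. By the conditional Jensen inequality, this restriction on $a,b$ does not change the infimum. The efficient information is therefore $J+K_{\mathcal A}$. Convergence follows from Lemma 2 (ii).

(iii) We have

$$V=\max_w\{2d^\top w-w^\top Jw-w^\top Kw\}. \tag{5}$$

Without the last term, the maximum is $V_{\rm dir}$ and is attained only at $w=J^{-1}d$. Hence $V\le V_{\rm dir}$, and by Lemma 2 (i) equality holds if and only if $J^{-1}d\in{\rm span}(\mathbf 1,o)$. The same is true for $V_{\mathcal A}$.

Let $\psi_t=\partial\psi/\partial\gamma_t$. Then $d_t=\psi_t/(1+o_t)^2$ and $(J^{-1}d)_t=o_t\psi_t/\rho_t$. As $1/o_t=1/\gamma_t-1$, the condition for equality reads
$$\psi_t=\rho_t(\alpha+\beta/\gamma_t),\qquad t=0,\dots,T,$$
for some $\alpha,\beta$. The function $\psi$ is invariant under rescaling of $(\gamma_0,\dots,\gamma_T)$, so $\sum_t\gamma_t\psi_t=0$. This forces $\beta=-\alpha\bar\gamma$, where $\bar\gamma=c\bar\pi$. The condition thus says that $(\psi_t)$ is a multiple of
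$$\big(\rho_t(1/\bar\gamma-1/\gamma_t)\big)_t=(\partial G/\partial\gamma_t)_t .$$
Both $\psi$ and $G$ are scale invariant, so this is equivalent to the stated relation between their gradients in $(\pi_1,\dots,\pi_T)$. ∎

**Remark 1.**

(i) Under (A), $\nabla G\neq0$. Hence for $T=1$ the direct estimator is efficient, whatever the features and however small $c$ is. Any first-order gain of EM in this case must come at the price of regularity or of additional assumptions.

(ii) For $T\ge2$, the estimator $\widehat\pi^{\rm dir}_s$ is efficient only if all the other target priors equal $\bar\pi$. Otherwise any informative partition improves it, even one with two cells. The partition may come from thresholding a badly biased posterior estimate fixed in advance. Its quality affects the variance but not consistency.

The gain has a closed form when labels are rare.

**Corollary 1.** *Let $f_+/f_-$ be nonconstant and bounded away from zero and infinity. Let $e=ce_1$, where $e_1\ge0$ is a fixed bounded function with $\int e_1f_+=1$. For $\psi=\pi_s$ and $c\to0$,*

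$$cV_{\rm dir}\to\frac{\pi_s}{\rho_s}+\frac{\pi_s^2}{\pi\rho_0},\qquad
cV\to\frac{(1-\pi_s/\pi)^2}{\sum_{t=0}^T\rho_t/\pi_t-1/\bar\pi}. \tag{6}$$

*Proof.* We have $cJ\to J_0={\rm diag}(\rho_t/\pi_t)$ and $c\,d^\top w\to w_s-w_0\pi_s/\pi$, which gives the first limit.

Multiply (5) by $c$. The maximizers stay bounded. In (3), $\varepsilon$ stays bounded away from zero, while $c\,\mathbb E_-H^2\to\infty$. Hence the distance of the maximizers from ${\rm span}(\mathbf 1,o)$ tends to zero. Since $K$ vanishes on this plane and $o_t/c\to\pi_t$, the limit of $cV$ is the maximum of $2(w_s-w_0\pi_s/\pi)-w^\top J_0w$ over vectors $w_t=\alpha+\beta\pi_t$. This expression equals
$$2\alpha(1-\pi_s/\pi)-\alpha^2\sum_t\rho_t/\pi_t-2\alpha\beta-\beta^2\bar\pi,$$
and its maximum is the second limit in (6). ∎

### 2.3. Estimation of a sequence of priors

We now drop (A) and allow arbitrary $\pi_1,\dots,\pi_T\in[0,1]$. In particular, the priors may vary too little for the class densities to be estimable. Let $n_0=n$ and $n_1=\dots=n_T=m\ge2$. From now on, vectors are indexed by $t=1,\dots,T$, and $\lesssim$ and $\gtrsim$ hide constants depending only on $\pi$. The risk is

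$$\mathcal R=\frac1T\sum_{t=1}^T\mathbb E(\widehat\pi_t-\pi_t)^2 .$$

An estimator works *in real time* if $\widehat\pi_t$ uses only samples $0,\dots,t$.

Let $g$ range over indicators of closed half-spaces, and put
$$\tau_g=\int g\,(f_+-f_-),\qquad \tau=\sup_g|\tau_g| .$$
Thus $(1+\tau)/2$ is the best balanced accuracy of a linear classifier. Let $\mathcal P(c_*,\tau_*)$ consist of all $f_\pm$, $e$ and priors for which $c\in[c_*,2c_*]$ and $\tau\in[\tau_*,2\tau_*]$. Define $\Lambda_*=\log(3+Tmc_*)$ and

$$r(\Lambda;c,\tau)=\min\Big\{1,\ \frac1{nc}+\min\Big(\frac1{mc},\ \frac{\Lambda}{Tmc}+\frac{1+p/T}{m\tau^2}\Big)\Big\}. \tag{7}$$

We will show that the minimax risk over $\mathcal P(c_*,\tau_*)$ is of order $r(1;c_*,\tau_*)$ in general and of order $r(\Lambda_*;c_*,\tau_*)$ in real time.

Take two disjoint halves of size $k=\lfloor m/2\rfloor$ from each target sample. Let $\gamma'$ and $\gamma''$ be the vectors of labeled fractions in the first and the second halves. Let $M_t(g)$ be the mean of $g(X)$ over the first half of sample $t$. Put
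$$\xi(g)=M(g)-\mathbb EM(g),\qquad \Xi=\sup_g\|\xi(g)\| .$$
Write $v^\circ$ for a vector $v$ with its mean subtracted, and $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$. Since $\mathbb EM_t(g)=\int gf_-+\tau_g\pi_t$, we have

$$\|M(g)^\circ-\tau_g\boldsymbol\pi^\circ\|\le\Xi\quad\text{for all }g. \tag{8}$$

The same holds if the vectors are restricted to their first $t$ coordinates before centering.

Put $\widehat c=\widehat\gamma_0/\pi$. Given any estimator $\check\gamma$ of $\gamma=c\boldsymbol\pi$, we let $\widehat\pi_t$ minimize $|\check\gamma_t-\widehat c\,q|$ over $q\in[0,1]$.

**Lemma 3.**

*(i) The estimator obtained from $\check\gamma$ satisfies*
$$\mathcal R\le \frac{8}{n\pi c}+\frac{8}{Tc^2}\,\mathbb E\|\check\gamma-\gamma\|^2 .$$

*(ii) There is an absolute constant $C_0$ such that $P\{\Xi^2>C_0(T+p+x)/k\}\le\exp(-x)$ for all $x>0$.*

*Proof.*

(i) The triangle inequality and the minimizing property of $\widehat\pi_t$ give
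$$c|\widehat\pi_t-\pi_t|\le|\widehat c-c|+|\widehat c\,\pi_t-\check\gamma_t|+|\check\gamma_t-\gamma_t|\le2|\widehat c-c|+2|\check\gamma_t-\gamma_t| .$$
It remains to use $\mathbb E(\widehat c-c)^2\le c/(n\pi)$.

(ii) Fix a unit vector $v$ and let $Z_v=\sup_gv^\top\xi(g)$. After symmetrization and conditioning on the data, the process is sub-Gaussian for the metric $k^{-1/2}\|\cdot\|_{L^2(\mu)}$. Here $\mu$ is the probability measure giving mass $v_t^2/k$ to each point of the first half of sample $t$. Half-spaces have VC dimension $p+1$, so their $\epsilon$-covering numbers in $L^2(\mu)$ are at most $(2/\epsilon)^{Cp}$. Dudley's inequality yields $\mathbb EZ_v\le C'\sqrt{p/k}$ (Vershynin, 2018, Theorems 8.1.3 and 8.3.18).

By the bounded differences inequality, $P(Z_v>\mathbb EZ_v+u)\le\exp(-2ku^2)$. Finally, $\Xi\le2\max_vZ_v$, where $v$ runs over a $1/2$-net of the sphere with at most $5^T$ points. The union bound completes the proof. ∎

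The *regression estimator* has two steps and no tuning parameters.

1. Choose $\widehat g$ maximizing $\|M(g)^\circ\|$, that is, the half-space whose frequency varies most between periods. No labels are used here.
2. Let $\check\gamma$ be the orthogonal projection of $\gamma''$ onto $W={\rm span}(\mathbf 1,M(\widehat g),\gamma')$.

**Theorem 2.**

*(i) For every distribution in the model, the regression estimator satisfies $\mathcal R\lesssim r(1;c,\tau)$.*

*(ii) There is a real-time estimator, depending on $c_*,\tau_*$ and $T$, with $\mathcal R\lesssim r(\Lambda_*;c_*,\tau_*)$ throughout $\mathcal P(c_*,\tau_*)$.*

*Proof.*

(i) We claim that ${\rm dist}(\boldsymbol\pi,W)\le4\Xi/\tau$ when $\tau>0$. If $\tau\|\boldsymbol\pi^\circ\|\le4\Xi$, this holds because $\mathbf 1\in W$. Otherwise, (8) and the choice of $\widehat g$ give
$$|\tau_{\widehat g}|\,\|\boldsymbol\pi^\circ\|\ge\|M(\widehat g)^\circ\|-\Xi\ge\tau\|\boldsymbol\pi^\circ\|-2\Xi>\tau\|\boldsymbol\pi^\circ\|/2 .$$
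Dividing (8) by $|\tau_{\widehat g}|$, we get $\|\boldsymbol\pi^\circ-M(\widehat g)^\circ/\tau_{\widehat g}\|\le2\Xi/\tau$, which proves the claim.

We also have ${\rm dist}(\gamma,W)\le\|\gamma'-\gamma\|$. The vector $\gamma''$ is independent of $W$ and has mean $\gamma$. Its coordinates are independent with variances at most $c/k$. As $\dim W\le3$,
$$\mathbb E\|\check\gamma-\gamma\|^2\le\frac{3c}k+\min\Big\{\frac{Tc}{k},\ \frac{16c^2\,\mathbb E\Xi^2}{\tau^2}\Big\}.$$
Lemma 3 (ii) gives $\mathbb E\Xi^2\lesssim(T+p)/m$. We conclude by Lemma 3 (i) and $\mathcal R\le1$.

(ii) The choice $\check\gamma_t=\widehat\gamma_t$ works in real time, and Lemma 3 (i) gives it $\mathcal R\lesssim1/(nc_*)+1/(mc_*)$. We use it when the inner minimum in (7) equals $1/(mc_*)$. In the remaining case $\tau_*^2\ge c_*$, and we proceed as follows.

*Selection of a half-space.* Put $D^2=C_0(T+p+\Lambda_*)/k$ and $\mathcal E=\{\Xi\le D\}$. Then $P(\mathcal E^c)\le1/(Tmc_*)$. Let $\nu$ be the first $t$ for which
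$$R_t=\max_g\|(M_1(g),\dots,M_t(g))^\circ\|>3D,$$
with $\nu=\infty$ if there is none. Let $\widehat g$ be a maximizer at time $\nu$. Note that $\nu\ge2$.

On $\mathcal E$, inequality (8) gives $\tau\|(\pi_1,\dots,\pi_t)^\circ\|\le R_t+D$ for all $t$. If $\nu<\infty$, it also gives $|\tau_{\widehat g}|\,\|(\pi_1,\dots,\pi_\nu)^\circ\|\ge R_\nu-D$. Therefore, on $\mathcal E$,

$$\|(\pi_1,\dots,\pi_t)^\circ\|\le\frac{4D}\tau\ \text{ for }t<\nu,\qquad
\frac{|\tau_{\widehat g}|}{\tau}\ge\frac{R_\nu-D}{R_\nu+D}\ge\frac12\ \text{ if }\nu<\infty. \tag{9}$$

Let $M_0(g)$ be the mean of $g$ over the source sample. For $t>\nu$, let $z_t$ be $\{M_t(\widehat g)-M_0(\widehat g)\}/\tau_*$ truncated to $[-2,2]$. It estimates $z_t^*=\tau_{\widehat g}(\pi_t-\pi)/\tau_*\in[-2,2]$. The event $\{\nu<t\}$, and $\widehat g$ on this event, depend only on samples $1,\dots,t-1$. Hence

$$\mathbb E\big[\mathbb I\{\nu<t\}(z_t-z_t^*)^2\big]\le(1/k+1/n)/\tau_*^2 . \tag{10}$$

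*Calibration.* Put $\lambda=1/(mc_*)$ and
$$x_t=\big(\mathbb I\{t<\nu\},\ \mathbb I\{t=\nu\},\ \mathbb I\{t>\nu\},\ z_t\mathbb I\{t>\nu\}\big)^\top,$$
$$A_t=\lambda I+\sum_{j\le t}x_jx_j^\top,\qquad \check\gamma_t=x_t^\top A_t^{-1}\sum_{j\le t}x_j\gamma''_j .$$
This ridge fit is available at time $t$. We condition on the source sample and the first halves, and use two standard telescoping arguments from online regression (Cesa-Bianchi and Lugosi, 2006).

The conditional variance of $\check\gamma_t$ is at most
$$\frac ck\,x_t^\top A_t^{-1}x_t=\frac ck\Big(1-\frac{\det A_{t-1}}{\det A_t}\Big)\le\frac ck\log\frac{\det A_t}{\det A_{t-1}} .$$
Since $\|x_t\|^2\le5$, the variances sum to at most $(4c/k)\log(1+5T/\lambda)$.

The conditional mean of $\check\gamma_t$ is $x_t^\top\beta_t$, where $\beta_t$ minimizes
$$\Phi_t(\beta)=\lambda\|\beta\|^2+\sum_{j\le t}(x_j^\top\beta-\gamma_j)^2 .$$
As $\min\Phi_t\ge\min\Phi_{t-1}+(x_t^\top\beta_t-\gamma_t)^2$, the squared biases sum to at most $\min\Phi_T$.

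Outside $\mathcal E$ we use $\Phi_T(0)\le Tc^2$. On $\mathcal E$ we take $\beta=c\,(q,\pi_\nu,\pi,\tau_*/\tau_{\widehat g})^\top$, where $q$ is the mean of the target priors before time $\nu$. If $\nu=\infty$, the last three entries are set to zero. By (9), $|\tau_*/\tau_{\widehat g}|\le2$ and
$$\Phi_T(\beta)\le c^2\Big\{7\lambda+\frac{16D^2}{\tau^2}+4\sum_{t>\nu}(z_t-z_t^*)^2\Big\}.$$
Combining these bounds with (10), we obtain
$$\frac{\mathbb E\|\check\gamma-\gamma\|^2}{c^2}\lesssim\frac{\Lambda_*}{mc_*}+\frac{T+p+\Lambda_*}{m\tau_*^2}+\frac T{n\tau_*^2}.$$
The result follows from $\tau_*^2\ge c_*$ and Lemma 3 (i). ∎

### 2.4. Lower bounds

No term of (7) can be improved, and the logarithm is necessary in real time.

**Theorem 3.** *Let $0<c_*\le1/8$ and $0<\tau_*\le1/16$. For all $n,T,p\ge1$ and $m\ge2$:*

*(i) every estimator satisfies $\sup_{\mathcal P(c_*,\tau_*)}\mathcal R\gtrsim r(1;c_*,\tau_*)$;*

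*(ii) every real-time estimator satisfies $\sup_{\mathcal P(c_*,\tau_*)}\mathcal R\gtrsim r(\Lambda_*;c_*,\tau_*)$.*

*Proof.* Let $\varphi$ be the standard normal density on $\mathbb R^p$ and $z_0$ the upper quartile of $N(0,1)$. For a unit vector $\theta$, put $\omega_\theta(x)=1$ if $|\theta^\top x|>z_0$ and $\omega_\theta(x)=-1$ otherwise. For $a\in[4\tau_*,8\tau_*]$ and $c\in[c_*,2c_*]$, let

$$f_+=\{1+a(1-\pi)\omega_\theta\}\varphi,\qquad f_-=(1-a\pi\omega_\theta)\varphi,\qquad e=c\varphi/f_+ .$$

Then $e\le2c\le1$ and the label frequency is $c$. Under $\varphi$, the conditional probability of a half-space given $\theta^\top X$ is monotone, and hence is a mixture of indicators of half-lines. So $\tau$ is attained by thresholding $\theta^\top x$. The best thresholds are $\pm z_0$, which give $\tau=a/4$. These distributions thus belong to $\mathcal P(c_*,\tau_*)$.

An observation from period $t$ has the law $Q_\theta(\gamma_t,b_t)$ with density

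$$\gamma_t\varphi\ \text{ on }\{S=1\},\qquad(1-\gamma_t+b_t\omega_\theta)\varphi\ \text{ on }\{S=0\},\qquad b_t=a(\pi_t-\pi).$$

Here $\gamma_t\le1/4$ and $1-\gamma_t+b_t\omega_\theta\ge1/4$. Consequently, the Fisher information on $\gamma$ in $Q_\theta(\gamma,b)$ is at most $1/\gamma+4\le2/\gamma$, and

$$\chi^2\big(Q_\theta(\widetilde\gamma,\widetilde b)\,\|\,Q_\theta(\gamma,b)\big)\le2(\widetilde\gamma-\gamma)^2/\gamma+4(\widetilde b-b)^2 . \tag{11}$$

*Step 1: the features do not reveal the scale of the shift.* Fix $\theta$ and numbers $s_t\in(0,1]$. For $\zeta\in[\pi/4,\pi/2]$, put
$$\pi_t=\pi-\zeta s_t,\qquad a=2\pi\tau_*/\zeta .$$
Then $b_t=-2\pi\tau_*s_t$ does not depend on $\zeta$. Give $\zeta$ a smooth prior density vanishing at the endpoints, with finite Fisher information $I_0$ depending only on $\pi$. By the van Trees inequality (Gill and Levit, 1995), if the data carry information at most $I$ on $\zeta$, then every estimator of $\pi_t$ has Bayes risk at least $s_t^2/(I_0+I)$.

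First take $s_t\equiv1$ and $c=c_*\pi/(\pi-\zeta)$. The laws of the target samples do not depend on $\zeta$. For the source, $\gamma_0\ge c_*\pi$ and $|d\gamma_0/d\zeta|\le4c_*$, so $I\le32nc_*/\pi$. Hence

$$\sup\mathcal R\gtrsim\min\{1,\ 1/(nc_*)\}. \tag{12}$$

Next take $c=c_*$. The source carries no information on $\zeta$, and sample $t$ carries at most $4mc_*s_t^2/\pi$. The choice $s_t\equiv1$ gives

$$\sup\mathcal R\gtrsim\min\{1,\ 1/(Tmc_*)\}. \tag{13}$$

For a real-time estimator we apply the inequality at each time separately, as Gaillard *et al.* (2019) do in sequential regression. Let $B_0=1$ and $B_t=1+mc_*\sum_{j\le t}s_j^2$. The Bayes risk of $\widehat\pi_t$ is $\gtrsim s_t^2/B_t$. Choose $s_t^2=\min\{1,B_{t-1}/(mc_*)\}$. Then $B_t\le2B_{t-1}$, and so
$$\sup\mathcal R\gtrsim\frac1{Tmc_*}\sum_{t=1}^T\frac{B_t-B_{t-1}}{B_t}\ge\frac{\log B_T}{2Tmc_*}.$$
Each step either doubles $B_t$ or increases it by $mc_*$. Hence $B_T\ge\min\{2^{T/2},\,1+Tmc_*/2\}$, and real-time estimators satisfy

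$$\sup\mathcal R\gtrsim\min\{1,\ 1/(mc_*),\ \Lambda_*/(Tmc_*)\}. \tag{14}$$

*Step 2: noise within a period.* Fix $\theta$, $a=4\tau_*$ and $c=c_*$. Let $\pi_t=\pi-\delta\sigma_t$, where $\sigma$ is uniform on $\{0,1\}^T$ and $\delta\le\pi/2$. By (11), changing one $\sigma_t$ changes the law of the data by at most $m\delta^2(4c_*/\pi+64\tau_*^2)$ in Kullback–Leibler divergence. If this is at most $1/2$, the total variation distance is at most $1/2$. Assouad's argument (Tsybakov, 2009) then bounds the Bayes risk from below by $\delta^2/16$. Choosing the largest admissible $\delta$, we get

$$\sup\mathcal R\gtrsim\min\{1,\ 1/(mc_*),\ 1/(m\tau_*^2)\}. \tag{15}$$

*Step 3: the informative direction is unknown.* We use a hidden-direction mixture (cf. Diakonikolas *et al.*, 2017). Keep the family of Step 2, but draw $\theta$ uniformly from $\{\pm p^{-1/2}\}^p$. Take
$$\delta^2=\kappa\min\{1,\ 1/(mc_*),\ p/(Tm\tau_*^2)\},$$
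with a small constant $\kappa$ depending on $\pi$. Let $\bar Q_\sigma$ be the law of all the data given $\sigma$, averaged over $\theta$. Let $Q^0_\sigma$ be the law obtained by setting every $b_t$ to zero and keeping the $\gamma_t$.

As a function of $\theta^\top x$, $\omega_\theta$ is even, centered and of unit variance. Its Hermite expansion therefore gives $0\le\int\omega_\theta\omega_{\theta'}\varphi\le(\theta^\top\theta')^2$. For an independent copy $\theta'$ of $\theta$,

$$1+\chi^2(\bar Q_\sigma\|Q^0_\sigma)=\mathbb E\prod_{t=1}^T\Big(1+\frac{b_t^2\int\omega_\theta\omega_{\theta'}\varphi}{1-\gamma_t}\Big)^m\le\mathbb E\exp\{32\kappa p\,(\theta^\top\theta')^2\}\le(1-64\kappa)^{-1/2}.$$

The last step uses that $\sqrt p\,\theta^\top\theta'$ is sub-Gaussian with parameter 1. For small $\kappa$, the total variation distance between $\bar Q_\sigma$ and $Q^0_\sigma$ is at most $1/32$.

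We may truncate the estimates to $[\pi-\delta,\pi]$, so that the loss is at most $\delta^2$. Under the laws $Q^0_\sigma$, the divergence in Step 2 is at most $4mc_*\delta^2/\pi\le1/2$, and the Bayes risk is at least $\delta^2/16$. Under $\bar Q_\sigma$ it is therefore at least $\delta^2/32$. Thus

$$\sup\mathcal R\gtrsim\min\{1,\ 1/(mc_*),\ p/(Tm\tau_*^2)\}. \tag{16}$$

The quantity $r(1;c_*,\tau_*)$ is at most the sum of the right-hand sides of (12), (13), (15) and (16). This proves (i). Replacing (13) by (14) proves (ii). ∎

**Remark 2.**

(i) For $T=1$ the minimax rate is $\min\{1,\,1/(nc)+1/(mc)\}$. It does not involve $\tau$ and is attained by the truncated direct estimator. The selection bias needed for the lower bounds is mild, since $2c/3\le e\le2c$ throughout the proof.

(ii) Fix $p$ and $\tau$, and let $m\to\infty$. The minimax risk tends to zero if and only if $nc\to\infty$ and $Tmc\to\infty$, also in real time. This allows $mc\to0$, in which case almost every period contains no labeled observation and its direct estimate is zero.

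(iii) Bound (15) holds even if $f_\pm$ and $e$ are revealed. If $c\le\tau^2$, $n\ge m\tau^2/c$ and $T\ge p+\tau^2/c$, the regression estimator matches it. Not knowing the class densities and the selection bias then costs only a constant factor in minimax risk.

(iv) The sequences used for (14) begin with an exponentially growing shift. Suppose that $T\le\log(mc)$, $n\ge Tm$ and $c(T+p)\le\tau^2$. Then the features reduce the minimax risk to order $1/(Tmc)$ in retrospect, while in real time it remains of order $1/(mc)$.

(v) Maximization over half-spaces is expensive for large $p$. However, the proof of Theorem 2 uses only their VC dimension. It applies to any VC class of sets, with $\tau$ defined for that class and $p$ replaced by its dimension. For thresholds of one fixed score, the maximization reduces to sorting.

## 3. Numerical illustration

We did not run simulations. Table 1 evaluates the limits (6) for the five target priors used by Mielniczuk and Wawrzeńczyk (2025), with $\pi=0.5$ and six independent samples of equal size.

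*Table 1. Limits of $c$ times the asymptotic variance as $c\to0$.*

| $\pi_s$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 | Total |
|---|---|---|---|---|---|---|
| Direct estimator | 0.72 | 2.88 | 6.00 | 10.08 | 15.12 | 34.80 |
| Efficiency bound | 0.49 | 0.12 | 0 | 0.12 | 0.49 | 1.22 |

By Remark 1 (i), no regular estimator improves on the first row if each target is analyzed with the source alone. A joint analysis of the same data reduces the limiting total variance about 28 times. The zero entry means that the variance is of smaller order than $1/c$.

## 4. Summary

We asked whether features help to estimate label shift from PU data with unknown selection bias. With one target sample they do not. With more, they improve the estimation of every function of the priors except, to first order, the ratio of their arithmetic and geometric means. The reason is that the features determine the sequence of priors up to an affine transformation, so the labels from all periods can be pooled to estimate that transformation. The minimax rate (7) quantifies this effect and the additional price of working in real time. It remains open whether the rate for half-spaces can be attained in polynomial time, and whether the real-time rate can be attained without knowing the orders of $c$ and $\tau$.
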